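\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Bh}{\widehat{\mathbf{B}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{var}
\newcommand{\step}[1]{\par\medskip\noindent\textit{#1}}

\title{Minimax Gradient Alignment for Sufficient Dimension Reduction}
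\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An estimate of the central mean subspace can be judged by the gradient energy of the regression function that it misses. Pautrel and Portier showed that population minimizers of the Minimum Average Variance Estimation (MAVE) risk at radius $u$ miss $O(u^2)$ of this energy, with no eigengap condition, and left a finite-sample version open. We determine the best rate that such a version can have. Consider $n$ observations, $p$ covariates, a fixed number $d$ of indices, a link with two bounded derivatives, homoskedastic sub-Gaussian noise, and a log-smooth design with exponential tails. We prove that the minimax risk is of order
\[
\min\Bigl\{1,\ (H/n)^{1/2}+(\sqrt H/n)^{4/(d+8)}\Bigr\},
\qquad H=p\,(1+\log_+(n/p)),
\]
uniformly in $n$ and $p$. The lower bound holds for every such design, even a known one. The upper bound is attained without knowledge of the design, by exhaustive minimization of a corrected MAVE criterion. For each $d\ge2$ we also construct noiseless data on which minimizers of the projected nearest-neighbor criterion, at the neighborhood size used by SMAVE, fall polynomially short. For $d=2$ their error is at least of order $n^{-1/6}$, while the minimax exponent is $2/5$.
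\end{abstract}

\section{Introduction}
\label{sec:intro}

Sufficient dimension reduction (SDR) starts from a regression function $g(x)=f(\B_*^\top x)$ on $\R^p$ that depends on only $d$ linear combinations of the covariates. The gradients of $g$ then lie in the span of $\B_*\in\R^{p\times d}$. A candidate $\B$, with orthogonal projector $P_\B$, leaves out the gradient energy
\begin{equation}\label{eq:loss}
E(\B,\M)=\tr\bigl((I_p-P_\B)\M\bigr),\qquad \M=\E[\nabla g(X)\nabla g(X)^\top].
\end{equation}
This loss charges each direction according to its importance. Unlike a distance between subspaces, it can be small uniformly over all smooth links, including those with nearly irrelevant directions.

Two kinds of guarantee are available for gradient-based methods. Finite-sample results give root-$n$ rates for the subspace, with constants that deteriorate as the weakest direction fades \citep{hjps,djs,yuan}. The population result of \citet[Proposition~2.5]{pp} has no such constant: a minimizer of the MAVE risk localized at radius $u$ satisfies $E(\B,\M)=O(u^2)$. This bound motivates their SMAVE algorithm, which uses $k\approx n^{4/(d+4)}$ nearest neighbors in the projected space. They list its extension to the estimation setting as an open direction.

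We ask how small any estimator can make the loss \eqref{eq:loss}, and whether the nearest-neighbor criterion gets there. The answer to the first question is
\begin{equation}\label{eq:psi}
\psi=\min\Bigl\{1,\ \max\Bigl\{\Bigl(\frac Hn\Bigr)^{1/2},\Bigl(\frac{\sqrt H}{n}\Bigr)^{4/(d+8)}\Bigr\}\Bigr\},
\qquad H=p\Bigl(1+\log_+\frac np\Bigr).
\end{equation}
For fixed $p$, this is of order $(\sqrt{\log n}/n)^{4/(d+8)}$. It is much slower than the order $1/n$ that root-$n$ theory suggests. It is also polynomially faster than $n^{-2/(d+4)}$, the value of $u^2$ at the usual bandwidth in dimension $d$. The term $(H/n)^{1/2}$ takes over once $H\ge n^{d/(d+4)}$.

\paragraph{Contributions.}
Throughout, $d$ is fixed, the link has two bounded derivatives, the design is log-smooth with exponential tails, and the noise is homoskedastic and sub-Gaussian (Assumptions~\ref{ass:link}--\ref{ass:noise}).
\begin{enumerate}
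\item \textbf{Lower bound for every design.} Under standard Gaussian noise, no estimator has worst-case loss below a constant times $\psi$, even if it knows the design and $d-1$ of the directions (Theorem~\ref{thm:lower}).

\item \textbf{Matching deviation inequality.} A corrected MAVE criterion satisfies a finite-sample analogue of the $O(u^2)$ bound (Theorem~\ref{thm:upper}). It attains $\psi$ for all $n$ and $p$ with no logarithmic gap (Corollary~\ref{cor:minimax}). It uses neither the design nor the noise variance, but its running time is exponential in $p$.

\item \textbf{Limits of nearest-neighbor localization.} For $d\ge2$, $p=d+1$ and $\log n\ll k\ll n$, minimizers of the projected $k$-NN criterion can have loss of order at least $(k/n)^{2/\max(d,4)}$, even without noise (Theorem~\ref{thm:knn}). Hence the default $k$ is polynomially suboptimal for every $d\ge2$, and all $k$ in this range are so when $d\ge9$.
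\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:problem} sets up the model and states the lower bound. Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:estimator} constructs the optimal estimator, and Section~\ref{sec:example} treats the nearest-neighbor criterion. All proofs are in the appendix.

\section{From Population Alignment to Minimax Risk}
\label{sec:problem}

\subsection{Dimension Reduction without an Eigengap}

Let $p>d\ge1$ and $n\ge2$. Write $\St(p,d)$ for the set of $p\times d$ matrices with orthonormal columns. We observe $n$ independent copies of $(X,Y)$, where
\[
Y=g(X)+\xi,\qquad g(x)=f(\B_*^\top x),\qquad \B_*\in\St(p,d).
\]
The quantity $m(\B,\B')=\|(I_p-P_\B)\B'\|_F=\|P_\B-P_{\B'}\|_F/\sqrt2$ is a metric on subspaces, bounded by $\sqrt d$. If $\lambda_d(\M)$ is the $d$-th largest eigenvalue of $\M$, then $\M\succeq\lambda_d(\M)P_{\B_*}$, so
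\begin{equation}\label{eq:gap}
E(\B,\M)\ge\lambda_d(\M)\,m(\B,\B_*)^2 .
\end{equation}
We do not assume that $\lambda_d(\M)$ is positive. Fix $\kappa\ge3$. The letters $c,C$ denote positive constants that depend only on $(d,\kappa)$ and may change between occurrences. In particular, they never depend on $p$.

\begin{assumption}[Link]\label{ass:link}
We have $|f|\le1$ and $\|\nabla f\|\le1$, and $\nabla f$ is $1$-Lipschitz.
\end{assumption}

\begin{assumption}[Design]\label{ass:design}
The vector $X$ has a density $\rho$, and $\E\exp(|v^\top X|/\kappa)\le2$ for all unit vectors $v$. For every $U\in\St(p,r)$ with $r\le\min(2d,p)$, the marginal density $\rho_U(y)=\int_{U^\perp}\rho(Uy+w)\,dw$ is positive and finite, and $\log\rho_U$ has a $\kappa$-Lipschitz gradient.
\end{assumption}

\begin{assumption}[Noise]\label{ass:noise}
Almost surely, $\E[\xi\mid X]=0$ and $\E[\exp(\xi^2/\kappa)\mid X]\le2$. Moreover $\E[\xi^2\mid X]=\sigma^2$ for an unknown constant $\sigma\ge0$.
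\end{assumption}

Assumption~\ref{ass:design} covers, with $\kappa$ free of $p$, the identity and AR(1) Gaussian designs simulated by \citet{pp}. Its smoothness condition holds whenever $-\kappa I_p\preceq\nabla^2\log\rho\preceq0$. Indeed, $\log\rho_U$ is then concave by Pr\'ekopa's theorem, and $\log\rho_U(y)+\kappa\|y\|^2/2$ is convex by H\"older's inequality. Independent logistic coordinates are an example. Their log-density is Lipschitz, so they also meet the local covariance condition of \citet{pp}. Since Assumption~\ref{ass:link} implies their smoothness condition, our lower bound applies inside their model.

\subsection{Residual Variance and Gradient Alignment}

Let $v_\B(z)=\Var(g(X)\mid\B^\top X=z)$. The excess prediction risk of $\B$ is $\E\,v_\B(\B^\top X)$. An integration by parts converts it into the loss \eqref{eq:loss}.

\begin{proposition}[Variance controls alignment]\label{prop:interp}
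Under Assumptions~\ref{ass:link}--\ref{ass:design}, every $\B\in\St(p,d)$ satisfies
\[
E(\B,\M)\le(1+\sqrt\kappa)\sqrt d\;m(\B,\B_*)\;\E\sqrt{v_\B(\B^\top X)} .
\]
\end{proposition}

An excess risk of order $n^{-4/(d+4)}$, which is the squared error of $d$-dimensional regression, therefore gives a loss of order $n^{-2/(d+4)}$. To reach $\psi$, we will compare the risks of different subspaces more accurately than $g$ can be estimated.

\subsection{Minimax Lower Bound}

\begin{theorem}[Lower bound]\label{thm:lower}
Fix any design satisfying Assumption~\ref{ass:design}, and let $\xi\sim\mathcal N(0,1)$ be independent of $X$. For every estimator $\Bh\in\St(p,d)$ there are a link satisfying Assumption~\ref{ass:link} and a matrix $\B_*=(e_1,\dots,e_{d-1},\theta)\in\St(p,d)$ such that
\[
\lambda_d(\M)\ge c\psi\qquad\text{and}\qquad\PP\bigl(m(\Bh,\B_*)\ge c\bigr)\ge\tfrac12 .
\]
By \eqref{eq:gap}, $E(\Bh,\M)\ge c^3\psi$ with probability at least $1/2$.
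\end{theorem}

\paragraph{Geometric interpretation.}
The hard links contain a wave of amplitude about $h^2$ and wavelength about $h$ along $\theta$, so its gradient energy is about $h^2$. Its phase is redrawn on every cube of side $h$. The value of the wave then has the same law at every point, and a single observation says nothing about $\theta$. Random signs on disjoint bumps would lack this property, because they leave a trace of $\theta$ in the conditional variance.

The whole sample carries at most about $\min(nh^4,n^2h^{d+8})$ nats. Waves whose directions differ by $\sqrt h$ are nearly unrelated. Locating $\theta$ even roughly thus requires finding one among $h^{-cp}$ candidates, which costs $cp\log(1/h)$ nats. Equating the two amounts gives $h^2\asymp\psi$.

\section{Related Work}
\label{sec:related}

\paragraph{MAVE and gradient methods.}
MAVE is due to \citet{xia}. The structure-adaptive method of \citet{hjps}, as refined by \citet{djs}, is root-$n$ consistent up to logarithms for $d\le4$ under a quantitative identifiability condition. \citet{yuan} obtain a root-$n$ rate for a known design, in terms of the smallest nonzero eigenvalue of a smoothed version of $\M$. Theorem~\ref{thm:lower} shows that such rates cannot be uniform over smooth links, even after directions are weighted by their energy. The loss \eqref{eq:loss} also underlies active subspaces \citep{cdw}, where a Poincar\'e inequality bounds the residual variance by it. Proposition~\ref{prop:interp} is an interpolation inequality in the opposite direction.

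\paragraph{Minimax theory for index models.}
\citet{lin} and \citet{huang} determine minimax rates for the subspace under eigenvalue conditions on the inverse regression curve. \citet{serdyukova} proves that an unknown orientation costs a logarithm in pointwise estimation of $g$. We know of no earlier minimax rate for the loss \eqref{eq:loss} from noisy regression data.

\paragraph{Testing and variable selection.}
The exponent $4/(d+8)$ is that of Ingster's separation rate for detecting a twice differentiable function of $d$ variables \citep{ingster}. The closest results to ours are those of \citet{cd} on selecting relevant coordinates; see also \citet{gi}. Their thresholds have the form $(\sqrt{DL}+L)/n$, where $D$ counts basis functions and $L$ is the logarithm of the number of models. The same balance produces \eqref{eq:psi}. Here the models form a continuum of overlapping subspaces, and the design is unknown. The logarithm in $H$ also has a different origin, since $e^{O(p)}$ subspaces suffice to reach any constant accuracy.

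The second-moment method we use goes back to Ingster. \citet{rxz} use it to rule out weak recovery in sparse regression. Cosine links appear as computationally hard instances in \citet{szb}.

\paragraph{Residual variance and nearest neighbors.}
Our treatment of cells with few points combines pair differences \citep{shen,dobriban} with the projection kernels of \citet{robins}. \citet{al} show that the classical rate for variance estimation can fail in high dimension when the design density is merely bounded above and below. We use smoothness of the density at the corresponding step. The poor behavior of a fixed $k$ in the tails of the design is known in classification \citep{cbs}. Section~\ref{sec:example} shows that it can make MAVE select a wrong subspace.

\section{A Corrected MAVE Estimator}
\label{sec:estimator}

The optimal resolution is much finer than a regression bandwidth. For fixed $p$ and $d>8$, it gives more cells than observations. The criterion must therefore use cells that are too small for a local linear fit.

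\subsection{Localization via a Warped Grid}

Fix $h\in(0,1/2]$. Let $J=\lfloor h^{-1}\arctan(h^{-1/4})\rfloor$ and $t_j=\tan(jh)$ for $|j|\le J$. A \emph{cell} is a product $Q\subset\R^d$ of intervals $[t_j,t_{j+1})$ with $-J\le j<J$. There are at most $Ch^{-d}$ cells, and they widen in the tails.

Given $\B$, let $n_Q$ be the number of $i$ with $\B^\top X_i\in Q$. For such $i$, let $u_i$ be the image of $\B^\top X_i$ under the coordinatewise increasing affine map from $Q$ onto $[-\frac12,\frac12)^d$. Observations outside all cells are ignored.

\subsection{The Corrected Criterion}

Each cell contributes a residual $R_Q$ and a weight $T_Q$. A cell with $n_Q\ge d+2$ is \emph{crowded}, and we set
\begin{equation}\label{eq:crowded}
R_Q=\min_{a,\mathbf b}\sum_{i:\,\B^\top X_i\in Q}(Y_i-a-\mathbf b^\top\B^\top X_i)^2,\qquad T_Q=n_Q-d-1 .
\end{equation}
A cell with $2\le n_Q\le d+1$ is \emph{sparse}. If $i<j$ are its two smallest indices, we set
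\begin{equation}\label{eq:sparse}
R_Q=\tfrac12T_Q(Y_i-Y_j)^2,\qquad T_Q=1+12\,u_i^\top u_j .
\end{equation}
All other cells have $R_Q=T_Q=0$. The criterion is
\begin{equation}\label{eq:crit}
\widehat D(\B)=\sum_QR_Q\Big/\sum_QT_Q ,
\end{equation}
with the value $+\infty$ when the denominator is not positive.

The weight in \eqref{eq:sparse} may be negative. It is the kernel of the $L^2$ projection onto affine functions on the cube, and it removes the local slope in expectation. The denominator in \eqref{eq:crit} makes the mean contribution of the noise equal to $\sigma^2$ for every $\B$.

\begin{algorithm}[t]
\caption{Corrected MAVE}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Data $\{(X_i,Y_i)\}_{i=1}^n$, dimension $d$, resolution $h\in(0,1/2]$
\STATE Fix a maximal $h^{d+2}$-separated subset $\mathcal B$ of $\St(p,d)$ in Frobenius norm
\FOR{$\B\in\mathcal B$}
\STATE Sort the points $\B^\top X_i$ into cells and compute $\widehat D(\B)$ from \eqref{eq:crowded}--\eqref{eq:crit}
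\ENDFOR
\STATE \textbf{return} a minimizer $\Bh$ of $\widehat D$ over $\mathcal B$
\end{algorithmic}
\end{algorithm}

\subsection{Deviation Analysis}

\begin{theorem}[Deviation inequality]\label{thm:upper}
Suppose that Assumptions~\ref{ass:link}--\ref{ass:noise} hold. Let $h\in(0,1/2]$, $t\ge0$ and $L=p\log(1/h)+t$. With probability at least $1-Ce^{-t}$, the output of Algorithm~\ref{alg:main} satisfies
\[
E(\Bh,\M)\le C\,m(\Bh,\B_*)\biggl[h^2+\Bigl(\frac{L}{n^2h^d}\Bigr)^{1/4}+\Bigl(\frac Ln\Bigr)^{1/2}\biggr].
\]
\end{theorem}

The first term has the form of the population bound of \citet{pp}. The other two are the cost of sampling. Balancing them matches Theorem~\ref{thm:lower}.

\begin{corollary}[Minimax rate]\label{cor:minimax}
For all $n\ge2$ and $p>d$,
\[
c\psi\le\inf_{\Bh}\,\sup\,\E\bigl[E(\Bh,\M)\bigr]\le C\psi ,
\]
where the supremum is over all models satisfying Assumptions~\ref{ass:link}--\ref{ass:noise}. Algorithm~\ref{alg:main} with $h=\sqrt\psi/2$ attains the upper bound. It also satisfies $\E\,m(\Bh,\B_*)\le C\psi/\lambda_d(\M)$ whenever $\lambda_d(\M)>0$.
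\end{corollary}

In particular, the whole subspace is recovered when $\lambda_d(\M)/\psi\to\infty$. By Theorem~\ref{thm:lower}, the condition $\lambda_d(\M)\ge c\psi$ does not suffice for any method.

\section{An Example for the Nearest-Neighbor Criterion}
\label{sec:example}

We now consider the empirical criterion of \citet{pp}, localized in the reduced space as in their Remark~2.6. Let $\mathcal N_{k,\B}(X_j)$ index the $k$ observations closest to $X_j$ for the seminorm $\|\B^\top\cdot\|$, and set
\[
D_{n,k}(\B)=\frac1n\sum_{j=1}^n\min_{a,\mathbf b}\frac1k\sum_{i\in\mathcal N_{k,\B}(X_j)}\bigl(Y_i-a-\mathbf b^\top\B^\top(X_i-X_j)\bigr)^2 .
\]

\begin{theorem}[Nearest-neighbor bias]\label{thm:knn}
Let $d\ge2$ and $p=d+1$. There are a design with independent scaled logistic coordinates and a constant $c>0$, both depending only on $d$, with the following property. Suppose that $k/\log n\to\infty$ and $k/n\to0$. For all large $n$ there are $\B_*$ and a link satisfying Assumption~\ref{ass:link} such that, for noiseless responses and with probability at least $1/2$, every $\B$ with $D_{n,k}(\B)\le\frac43\inf D_{n,k}$ satisfies
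\[
m(\B,\B_*)\ge c\qquad\text{and}\qquad E(\B,\M)\ge c\,(k/n)^{2/\max(d,4)} .
\]
\end{theorem}

\paragraph{Analysis.}
The link has $d-1$ strong directions with curvature and one weak direction. The remaining covariate is irrelevant and has a small variance. Using it in place of the weak direction shrinks the neighborhoods, which reduces the error of fitting planes to the curved part. The criterion accepts this exchange and loses the weak direction. For $d<4$, most of the fitting error comes from about $k$ anchors in the tails, whose neighborhoods do not shrink with $n$.

\paragraph{Comparison of exponents.}
The example satisfies Assumptions~\ref{ass:link}--\ref{ass:noise} with $\kappa$ depending only on $d$, so Algorithm~\ref{alg:main} has risk $O(\psi)$ on it. Table~\ref{tab:exp} compares the two at the default $k$. For $d\ge9$ we have $2/d<4/(d+8)$, so no $k$ covered by the theorem closes the gap.

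\begin{table}[t]
\centering
\caption{Exponent $\gamma$ of the worst-case loss $n^{-\gamma}$ for $p=d+1$, ignoring logarithms. Larger is better.}
\label{tab:exp}
\medskip
\begin{tabular}{@{}lccccc@{}}
\toprule
$d$ & 2 & 3 & 4 & 8 & 12\\
\midrule
Minimax exponent, attained by Algorithm~\ref{alg:main} & $2/5$ & $4/11$ & $1/3$ & $1/4$ & $1/5$\\
Upper limit for $D_{n,k}$ with $k=\lceil n^{4/(d+4)}\rceil$ & $1/6$ & $3/14$ & $1/4$ & $1/6$ & $1/8$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Scope]
Theorem~\ref{thm:knn} concerns exact and approximate global minimizers of $D_{n,k}$. It makes no claim about the iterates of SMAVE, which freeze the neighborhoods between refreshes.
\end{remark}

\section{Conclusion}

For twice differentiable links, log-smooth designs with exponential tails and homoskedastic sub-Gaussian noise, the population alignment bound for MAVE has a finite-sample counterpart of order $\psi$, and none of smaller order. A corrected criterion attains this rate. The projected nearest-neighbor criterion at its default $k$ does not when $d\ge2$.

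Three questions remain. We do not know what rate is attainable in time polynomial in $n$ and $p$. We have not extended the upper bound to heteroskedastic noise. Finally, we have not determined whether a smaller $k$ makes the nearest-neighbor criterion optimal for $d\le8$.

\section*{Impact Statement}
This work is theoretical. It cautions against treating a direction as irrelevant merely because a dimension reduction method has discarded it.

\appendix

\section{Probabilistic Background}
\label{app:background}

\paragraph{Concentration.}
Let $L\ge0$. Let $W_i\in[0,b]$ be independent, and let $\xi$ have independent centered entries with $\E e^{\xi_i^2/\kappa}\le2$. For a fixed vector $a$ and matrix $A$, each of the following holds with probability at least $1-2e^{-L}$:
\begin{gather}
\tfrac12\textstyle\sum_i\E W_i-bL\le\sum_iW_i\le2\sum_i\E W_i+bL,\label{eq:chernoff}\\
|a^\top\xi|\le C\|a\|\sqrt L,\label{eq:hoeffding}\\
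|\xi^\top A\xi-\E\,\xi^\top A\xi|\le C\bigl(\|A\|_F\sqrt L+\|A\|_\op L\bigr).\label{eq:hw}
\end{gather}
These are the Chernoff, Hoeffding and Hanson--Wright inequalities; for the last, see \citet[Theorem~1.1]{rv}. After rescaling, \eqref{eq:hoeffding} applies to bounded centered variables.

\paragraph{Fano's inequality.}
If $\mathrm{KL}(\PP_j\|\QQ)\le K$ for $j=1,\dots,J$, then every rule for identifying $j$ has average error probability at least $1-(K+\log2)/\log J$. We also use $\mathrm{KL}\le\log(1+\chi^2)$.

\paragraph{Consequences of the design assumption.}
The first lemma lets us integrate by parts with constants free of $p$. The second shows that projected regression functions are smooth.

\begin{lemma}[Score bounds]\label{lem:score}
Let $U\in\St(p,r)$ with $r\le2d$, and split $U^\top X=(Z,W)$, where $Z$ may be empty. Write $s=(s_z,s_w)=\nabla\log\rho_U$.
\begin{enumerate}
\item[(i)] We have $\rho_U\le C$ and $\|s(y)\|\le C(1+\|y\|)$.
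\item[(ii)] If $F(z,w)$ is bounded and Lipschitz in $w$, and $e$ is a unit direction in the variable $w$, then $|\E[\partial_eF\mid Z]|\le\sqrt\kappa\,\E[F^2\mid Z]^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assumption~\ref{ass:design} gives $\rho_U(y+t)\ge\rho_U(y)\exp(t^\top s(y)-\kappa\|t\|^2/2)$. Integrating in $t$ yields $\rho_U\le(\kappa/2\pi)^{r/2}$. Taking $t=(0,\lambda e)$ and integrating in $w$ yields $\E[\exp(\lambda e^\top s_w)\mid Z]\le\exp(\kappa\lambda^2/2)$ for all $\lambda$. Hence $\E[(e^\top s_w)^2\mid Z]\le\kappa$. With $Z$ empty, this gives
\[
\|s(y)\|\le\E\|s(U^\top X)\|+\kappa\,\E\|y-U^\top X\|\le C(1+\|y\|).
\]
For (ii), the function $F\rho_U$ is locally Lipschitz in $w$, and both it and its derivative along $e$ are integrable in $w$. The derivative therefore integrates to zero. Thus $\E[\partial_eF\mid Z]=-\E[F\,e^\top s_w\mid Z]$, and Cauchy--Schwarz concludes.
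\end{proof}

\begin{lemma}[Projected regression]\label{lem:smooth}
For $\B\in\St(p,d)$, let $\bar g(z)=\E[g(X)\mid\B^\top X=z]$. For every $z$ there is a vector $b$ with $\|b\|\le C$ such that $|\bar g(z+t)-\bar g(z)-b^\top t|\le C\|t\|^2$ whenever $\|t\|\le1$.
\end{lemma}

\begin{proof}
Complete $\B$ to an orthonormal basis $U$ of the span of $(\B,\B_*)$, and write $g=g(z,w)$ in these coordinates. If $U=\B$, the claim follows from Assumption~\ref{ass:link}. Otherwise, let $\E_z$ denote expectation given $Z=z$, and put $\bar s=s_z(z,W)-\nabla\log\rho_\B(z)$.

The law of $W$ given $Z=z+t$ has density $\Lambda_t=\exp(t^\top\bar s+\vartheta)$ with respect to its law given $Z=z$, where $|\vartheta|\le\kappa\|t\|^2$. Since $\E_z\Lambda_t=1$, we get $\E_z\exp(t^\top\bar s)\le\exp(\kappa\|t\|^2)$ for all $t$, and so $\E_ze^{2\|\bar s\|}\le C$. For $\|t\|\le1$,
\[
|\Lambda_t-1-t^\top\bar s|\le C\|t\|^2e^{2\|\bar s\|},\qquad
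|g(z+t,W)-g(z,W)-t^\top\nabla_zg(z,W)|\le\|t\|^2/2 .
\]
Substituting into $\bar g(z+t)=\E_z[g(z+t,W)\Lambda_t]$ proves the claim with $b=\E_z[\nabla_zg+g\bar s]$.
\end{proof}

\section{Proofs of Section~\ref{sec:problem}: Alignment and the Lower Bound}

\subsection{Proof of Proposition~\ref{prop:interp}}

Use the coordinates $(z,w)$ of Lemma~\ref{lem:smooth}. Let $\nu_i$ be the columns of $U$ added to $\B$, of which there are at most $d$. Write $\partial_i$ for the derivative along $\nu_i$, and put $\gamma_i=\|\B_*^\top\nu_i\|\le1$. Then
\[
E(\B,\M)=\sum_i\E(\partial_ig)^2,\qquad\sum_i\gamma_i^2=m(\B,\B_*)^2,\qquad|\partial_ig|\le\gamma_i,\qquad|\partial_i^2g|\le\gamma_i^2\ \text{a.e.}
\]
Apply Lemma~\ref{lem:score}(ii) to $F=(g-\bar g)\,\partial_ig$. Since $\partial_iF=(\partial_ig)^2+(g-\bar g)\,\partial_i^2g$, we obtain
\[
\E[(\partial_ig)^2\mid Z]\le(\gamma_i^2+\sqrt\kappa\,\gamma_i)\sqrt{v_\B(Z)} .
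\]
Take expectations, sum over $i$, and use $\sum_i\gamma_i\le\sqrt d\,m(\B,\B_*)$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}

Put $r=p-d$, so that $p\le(d+1)r$. For a unit vector $\theta$ supported on the last $r+1$ coordinates, let $\B_\theta=(e_1,\dots,e_{d-1},\theta)$. Then $m(\B_\theta,\B_{\theta'})$ is the sine of the angle between $\theta$ and $\theta'$. The parameter $h$ is chosen in Step~6. It will be smaller than any prescribed constant depending on $(d,\kappa)$.

\step{Step 1: Phase-modulated links.}
Fix a smooth $\phi:\R^d\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]^d$ and vanishes outside $[-1,1]^d$. For $\epsilon\in[0,2\pi]^{\mathbb Z^d}$, set
\[
\Theta_\epsilon(z)=\frac{\omega z_d}h+\sum_{\ell\in\mathbb Z^d}\epsilon_\ell\,\phi(z/h-\ell).
\]
The bumps have bounded overlap. We can therefore choose $\omega=\omega(d)\ge1$ so that, for all $\epsilon$,
\[
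\partial_d\Theta_\epsilon\ge1/h,\qquad\|\nabla\Theta_\epsilon\|\le C/h,\qquad\|\nabla^2\Theta_\epsilon\|_\op\le C/h^2 .
\]
The link is $f=f_0+f_1$, where
\[
f_0(z)=\frac1{2d}\sum_{i<d}\sin z_i,\qquad f_1(z)=a\cos\Theta_\epsilon(z),\qquad a=c_1h^2 .
\]
It satisfies Assumption~\ref{ass:link} if $c_1=c_1(d)$ is small. We use two priors. Under the \emph{fixed} prior, $\epsilon=0$. Under the \emph{random} prior, the $\epsilon_\ell$ are independent and uniform on $[0,2\pi]$.

\step{Step 2: The eigenvalue bound.}
Write $\B_\theta^\top X=(Z',Z_d)$. Lemma~\ref{lem:score}(ii) gives $|\E[\partial_df_1\mid Z']|\le\sqrt\kappa\,a$. It also gives
\[
\E[(\partial_df_1)^2\mid Z']\ge\frac{a^2}h\E[\sin^2\Theta_\epsilon\;\partial_d\Theta_\epsilon\mid Z']
=\frac{a^2}h\E\Bigl[\frac{\partial_d\Theta_\epsilon}2-\frac{\partial_d\sin2\Theta_\epsilon}4\Bigm|Z'\Bigr]
\ge\frac{a^2}h\Bigl(\frac1{2h}-\frac{\sqrt\kappa}4\Bigr).
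\]
Hence $\Var(\partial_df_1\mid Z')\ge a^2/(4h^2)$ for small $h$.

Let $v=(v',v_d)$ be a unit vector. Suppose first that $\|v'\|\le\sqrt h$. Since $v^\top\nabla f_0$ is a function of $Z'$,
\[
\|v^\top\nabla f\|_{L^2}\ge|v_d|\frac a{2h}-C\sqrt h\,\frac ah\ge\frac{c_1h}4 .
\]
Suppose next that $\|v'\|>\sqrt h$. The vector $Z'$ has a bounded density and lies in a cube of side $C$ with probability at least $1/2$. In this cube, the set $\{|\sum_{i<d}v_i\cos z_i|\le\gamma\|v'\|\}$ has volume at most $C\sqrt\gamma$, as is seen by integrating first in a coordinate with maximal $|v_i|$. A small constant $\gamma$ gives $\|v^\top\nabla f_0\|_{L^2}\ge c\|v'\|$. Hence $\|v^\top\nabla f\|_{L^2}\ge c\sqrt h-Ch\ge h$. The two cases show that
\begin{equation}\label{eq:eig}
\lambda_d(\M)\ge ch^2\qquad\text{for all }\theta\text{ and }\epsilon .
\end{equation}

\step{Step 3: A common reference law.}
The term $f_0(\B_\theta^\top X)$ does not depend on $(\theta,\epsilon)$, so we subtract it from $Y$. Let $\varphi_s$ be the density of $\mathcal N(a\cos s,1)$, and let $\bar\varphi$ be its average over $s\in[0,2\pi]$. Under the reference law $\QQ$, the $n$ observations are independent with density $\rho\otimes\bar\varphi$. Define
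\[
\Gamma(s,s')=\int\frac{(\varphi_s-\bar\varphi)(\varphi_{s'}-\bar\varphi)}{\bar\varphi}=\int\frac{\varphi_s\varphi_{s'}}{\bar\varphi}-1\ \ge-1 .
\]
This function is $2\pi$-periodic with mean zero in each argument. By Cauchy--Schwarz and convexity of $\chi^2$ in its second argument, $|\Gamma|\le\max_{s,s'}\chi^2(\varphi_s\|\varphi_{s'})\le e^{4a^2}-1\le Ch^4$.

Let $\Lambda_\theta$ be the likelihood ratio of the sample with respect to $\QQ$, averaged over the prior on $\epsilon$. If $\epsilon,\epsilon'$ are independent draws from this prior, then
\begin{equation}\label{eq:second}
\E_\QQ[\Lambda_\theta\Lambda_{\theta'}]=\E_{\epsilon,\epsilon'}(1+G)^n\le\E_{\epsilon,\epsilon'}e^{nG},\qquad
G=\E_X\,\Gamma\bigl(\Theta_\epsilon(\B_\theta^\top X),\Theta_{\epsilon'}(\B_{\theta'}^\top X)\bigr).
\end{equation}

\step{Step 4: Second moments.}
Set $T=nh^4$ for the fixed prior and $T=n^2h^{d+8}$ for the random prior. In the latter case, assume that $nh^{d+4}$ is below a small constant. With $\delta=m(\B_\theta,\B_{\theta'})$, we claim that
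\begin{equation}\label{eq:claim}
\log\E_\QQ[\Lambda_\theta\Lambda_{\theta'}]\le C_2\,T\min(1,h/\delta),
\end{equation}
where the minimum equals $1$ if $\delta=0$.

\step{Step 4.1: The fixed prior.}
We always have $|G|\le Ch^4$. If $\delta>0$, take the unit vector $e$ in the span of $(\theta,\theta')$ with $e^\top\theta'=0$ and $e^\top\theta=\delta$. Put
\[
F(x)=\int_0^{\omega\theta^\top x/h}\Gamma(s,\omega\theta'^\top x/h)\,ds .
\]
Since $\Gamma$ has mean zero, $|F|\le Ch^4$. Moreover $\E\,\partial_eF=(\omega\delta/h)\,G$. Lemma~\ref{lem:score}(ii) gives $|G|\le Ch^5/\delta$, which proves \eqref{eq:claim}.

\step{Step 4.2: The random prior.}
Let $I_\ell=h(\ell+[-\frac12,\frac12)^d)$, and let $P_{\ell\ell'}$ be the probability of the event $\{\B_\theta^\top X\in I_\ell,\ \B_{\theta'}^\top X\in I_{\ell'}\}$. By Lemma~\ref{lem:score}(i), the row and column sums of $P$ are at most $Ch^d$. If $\delta>0$, the event confines a $(d+1)$-dimensional marginal to a set of volume at most $h^{d+1}/\delta$. Schur's test and $\sum P_{\ell\ell'}=1$ now give
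\begin{equation}\label{eq:P}
\|P\|_\op\le Ch^d,\qquad\|P\|_F^2\le\max_{\ell,\ell'}P_{\ell\ell'}\le Ch^d\min(1,h/\delta).
\end{equation}
Split $G=\sum G_{\ell\ell'}$ according to these events, so that $|G_{\ell\ell'}|\le Ch^4P_{\ell\ell'}$. By dominated convergence, it suffices to bound the exponential moments of finite partial sums.

On $I_\ell$, the phase $\Theta_\epsilon$ depends only on the block $(\epsilon_j)_{\|j-\ell\|_\infty\le1}$. The coefficient of $\epsilon_\ell$ there is one, so the phase is uniform modulo $2\pi$. Thus $G_{\ell\ell'}$ is centered in $\epsilon$ for fixed $\epsilon'$, and conversely. Distinct indices that agree modulo $3$ have disjoint blocks. Group the pairs $(\ell,\ell')$ into $9^d$ classes by their residues modulo $3$. By convexity, $\E e^{nG}\le\max\E\exp(9^dn\sum G_{\ell\ell'})$, where the maximum is over classes and each sum is over one class.

Within a class, symmetrize first in $\epsilon$ and then in $\epsilon'$. Each step doubles the exponent. The expectation is therefore at most $\E\exp(\zeta^\top A\zeta')$, where $\zeta,\zeta'$ are independent Rademacher vectors, independent of the matrix $A=4\cdot9^dn\,(G_{\ell\ell'})$. Entrywise domination and \eqref{eq:P} give, for all phases,
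\[
\|A\|_\op\le Cnh^{d+4}\le1/\sqrt2,\qquad\|A\|_F^2\le CT\min(1,h/\delta).
\]
Condition on $A$. Since $\cosh t\le e^{t^2/2}$, replacing $\zeta$ and then $\zeta'$ by standard Gaussian vectors can only increase the expectation. It is thus at most $\det(I-A^\top A)^{-1/2}\le\exp(\|A\|_F^2)$. This proves \eqref{eq:claim}.

\step{Step 5: A packing at two scales.}
For $t\in\R^r$ with $\|t\|\le2$, let $\theta(t)$ have last coordinates $(1,t)/\|(1,t)\|$. The parallelogram spanned by $(1,t)$ and $(1,t')$ has area at least $\|t-t'\|$, so
\[
m(\B_{\theta(t)},\B_{\theta(t')})\ge\|t-t'\|/5 .
\]
Let $\delta_0=e^{-6}$. By volume comparison, the unit ball of $\R^r$ contains $\delta_0$-separated points $t_1,\dots,t_J$ with $J\ge e^{6r}$. Likewise, the ball of radius $\delta_0/4$ contains a $\sqrt h$-separated set $\mathcal T$ with $|\mathcal T|\ge(\delta_0/(4\sqrt h))^r\ge h^{-r/4}$.

Let $\PP_j$ be the law of the sample when $\theta=\theta(t_j+t)$, with $t$ uniform on $\mathcal T$ and $\epsilon$ drawn from the prior. Suppose that
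\begin{equation}\label{eq:calib}
C_2T\le\tfrac r4\log(1/h).
\end{equation}
Applying \eqref{eq:claim} separately to equal and to distinct directions gives
\[
1+\chi^2(\PP_j\|\QQ)\le h^{r/4}e^{C_2T}+e^{5C_2T\sqrt h}\le1+e^r ,
\]
because $\frac54\sqrt h\log(1/h)\le1$. By Fano's inequality, every rule for identifying $j$ has average error probability at least $1-(r+2\log2)/(6r)>1/2$.

Subspaces belonging to different values of $j$ are at distance at least $\delta_0/10$. Consider the rule that returns the $j$ of the subspace nearest to $\Bh$. It errs only if $m(\Bh,\B_\theta)\ge\delta_0/20$. This event therefore has probability at least $1/2$ for some $(\theta,\epsilon)$.

\step{Step 6: Calibration.}
Let $\psi_1=(H/n)^{1/2}$ and $\psi_2=(\sqrt H/n)^{4/(d+8)}$, and take $h=c_2\sqrt\psi$ with $c_2\le1/e$. If $\psi_1\ge\psi_2$, use the fixed prior; then $T\le c_2^4H$. Otherwise use the random prior. Since $\psi_2^{(d+8)/2}=H/n^2$, we again have $T\le c_2^4H$, and also $nh^{d+4}\le c_2^4\psi_1^2/\psi_2^2\le c_2^4$.

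If $p\le n$, then $\sqrt H/n\le H/n\le2\sqrt{p/n}$, whence $\psi\le2(p/n)^{2/(d+8)}$. If $p>n$, then $H=p$. In both cases $H\le Cr\log(1/h)$, with $C$ independent of $c_2$. A small enough $c_2$ therefore ensures \eqref{eq:calib} and all the earlier smallness conditions. Together with \eqref{eq:eig}, this proves the theorem. \hfill$\square$

\section{Proofs of Section~\ref{sec:estimator}: The Corrected Estimator}

\subsection{Setup and key estimates}

Fix $\B$, and assume that $h\le h_0$ for a small constant $h_0$. For a cell $Q$ with center $z_Q$, define
\begin{gather*}
P_Q=\PP(\B^\top X\in Q),\qquad v_Q=\E[v_\B(\B^\top X)\mid\B^\top X\in Q]\in[0,1],\qquad\eta_Q=h(1+\|z_Q\|)^3,\\
w_Q=n_Q\mathbf 1\{n_Q\ge2\},\qquad\omega_Q=\min\{nP_Q,(nP_Q)^2\},\qquad N=\min(n,n^2h^d).
\end{gather*}
The number $N$ is the effective sample size, and $V_\B=\sum_Q\omega_Qv_Q$ is the signal seen by the criterion.

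\paragraph{Geometry of the grid.}
We have $t_{j+1}-t_j\le h(1+\max(t_j^2,t_{j+1}^2))\le2\sqrt h$. Hence $\operatorname{diam}Q\le Ch(1+\|z_Q\|)^2$ and $\eta_Q\le Ch^{1/4}\le1$. Also $t_J\ge h^{-1/4}/2$, so the exponential tails give $1-\sum_QP_Q\le h^4$.

By Lemma~\ref{lem:score}(i), $P_Q\le Ch^d(1+\|z_Q\|)^{2d}$. Thus $\omega_Q\le CNP_Q(1+\|z_Q\|)^{2d}$. All moments of $\B^\top X$ are bounded, so
\begin{equation}\label{eq:omega-upper}
\sum_Q\omega_Q\le CN,\qquad\sum_Q\omega_Q\eta_Q^4\le CNh^4 .
\end{equation}
In the other direction, $\sum_QP_Q^2/\omega_Q\le1/n+Ch^{-d}/n^2\le C/N$. By Cauchy--Schwarz, for any $a_Q\ge0$,
\begin{equation}\label{eq:omega-lower}
\sum_Q\omega_Qa_Q\ge cN\Bigl(\sum_QP_Q\sqrt{a_Q}\Bigr)^2 .
\end{equation}
In particular, $\sum_Q\omega_Q\ge cN$.

\begin{lemma}[Cell counts]\label{lem:counts}
For fixed $a_Q\in[0,1]$, with probability at least $1-2e^{-L}$,
\[
c\sum_Qa_Q\omega_Q-L\le\sum_Qa_Qw_Q\le C\sum_Qa_Q\omega_Q+L .
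\]
\end{lemma}

\begin{proof}
Multinomial counts are negatively associated \citep{jp}. Hence $\E\prod_QF_Q(n_Q)\le\prod_Q\E F_Q(n_Q)$ for nonnegative functions that are all nondecreasing or all nonincreasing. As $w_Q$ is nondecreasing in $n_Q$, Markov's inequality reduces the claim to
\[
\E e^{aw_Q}\le e^{Ca\omega_Q},\qquad\E e^{-aw_Q}\le e^{-ca\omega_Q}\qquad(0\le a\le1).
\]
Put $\lambda=nP_Q$. If $\lambda\ge1$, then $\E e^{aw_Q}\le\exp(\lambda(e^a-1))\le e^{2a\lambda}$. If $\lambda<1$, then $\E e^{aw_Q}-1\le\sum_{j\ge2}\lambda^j(e^{aj}-1)/j!\le Ca\lambda^2$. This proves the first bound.

If $\lambda\ge4$, then $w_Q\ge n_Q-1$ gives $\E e^{-aw_Q}\le e^{a-a\lambda/2}\le e^{-a\lambda/4}$. If $\lambda<4$, splitting the sample into two halves gives $\PP(n_Q\ge2)\ge(1-e^{-\lambda/3})^2\ge c\lambda^2$. Hence $\E e^{-aw_Q}\le1-ca\lambda^2$, which proves the second bound.
\end{proof}

\begin{lemma}[A single cell]\label{lem:cell}
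Draw $X_1,X_2,\dots$ independently from the law of $X$ given $\B^\top X\in Q$, and put $g_i=g(X_i)$.
\begin{enumerate}
\item[(i)] There is an affine function $\ell_Q$, bounded by $C$ on $Q$, with $\E(g_1-\ell_Q(\B^\top X_1))^2\le v_Q+C\eta_Q^4$.
\item[(ii)] The residual sum of squares of the affine regression of $g_i$ on $\B^\top X_i$, for $i\le d+2$, has expectation at least $cv_Q$.
\item[(iii)] With $K=1+12u_1^\top u_2$, we have $\E K\ge1$ and
\[
\tfrac12v_Q-C\eta_Q^4\le\tfrac12\E[K(g_1-g_2)^2]\le2v_Q+C\eta_Q^4 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\eta=\eta_Q$. We view functions on $Q$ as functions on the unit cube, with the Lebesgue inner product. By Lemma~\ref{lem:score}(i), $\log\rho_\B-\log\rho_\B(z_Q)$ is on $Q$ an affine function of size $O(\eta)$ plus $O(\eta^2)$. The density $q$ of $u_1$ is therefore $1+O(\eta)$, and it is within $O(\eta^2)$ of an affine function. By Lemma~\ref{lem:smooth}, $\tilde g=\bar g-\bar g(z_Q)$ is $O(\eta)$, and it too is within $O(\eta^2)$ of an affine function. This last fact gives (i).

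For (ii), fix small balls around the vertices of a nondegenerate simplex inside the cube. Consider the event that $u_2,\dots,u_{d+2}$ fall in these balls, one in each. It has probability at least $c$ and is independent of $X_1$. On it, $u_1=\sum_{i\ge2}b_iu_i$ with $\sum b_i=1$ and $|b_i|\le C$. The residual sum of squares is then at least $c(g_1-\sum b_ig_i)^2$. Given all the $u_i$, the $g_i$ are independent, so this square has mean at least $\Var(g_1\mid u_1)$. Averaging proves (ii).

For (iii), let $\Pi$ be the orthogonal projection onto affine functions, whose kernel is $1+12u^\top u'$. Then $\E K=\|\Pi q\|^2\ge\langle q,1\rangle^2=1$. Conditioning on $(u_1,u_2)$ and expanding the square gives
\begin{align*}
\tfrac12\E[K(g_1-g_2)^2]
&=\langle v_\B q,\Pi q\rangle+\langle\tilde g^2q,\Pi q\rangle-\|\Pi(\tilde gq)\|^2\\
&=\langle v_\B q,\Pi q\rangle+\|(I-\Pi)(\tilde gq)\|^2-\langle\tilde g^2q,(I-\Pi)q\rangle .
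\end{align*}
Since $\Pi q=1+O(\eta)\in[\frac12,2]$, the first term lies in $[v_Q/2,2v_Q]$. The functions $\tilde gq$ and $q$ are affine up to $O(\eta^2)$, and $\tilde g^2q=O(\eta^2)$. The last two terms are therefore $O(\eta^4)$.
\end{proof}

\begin{lemma}[The criterion at a fixed subspace]\label{lem:fixed}
There is a constant $c_0>0$ such that the following holds for $1\le L\le c_0N$. Put $\Delta=h^4+\sqrt{Lh^{-d}}/n+L/n$. With probability at least $1-Ce^{-L}$,
\[
c\,\frac{V_\B}N-C\Delta\le\widehat D(\B)-\frac1n\sum_{i=1}^n\xi_i^2\le C\,\frac{V_\B}N+C\Delta .
\]
\end{lemma}

\begin{proof}
Considering $N=n$ and $N=n^2h^d$ separately shows that
\begin{equation}\label{eq:budget}
L\le N\Delta,\qquad\sqrt{L\min(h^{-d},N)}\le N\Delta .
\end{equation}
Let $\mathbf Y,\mathbf g,\xi\in\R^n$ collect the responses, the regression values and the errors. Write $\sum_QR_Q=\mathbf Y^\top S\mathbf Y$, where $S$ depends only on the covariates and is block diagonal over cells. The block of a crowded cell is almost surely an orthogonal projection of rank $n_Q-d-1$. The block of a sparse cell is $\frac12T_Q(e_i-e_j)(e_i-e_j)^\top$, with $|T_Q|\le1+3d$. Hence $\tr S=\sum_QT_Q$ and $\|S\|_\op\le C$. We now intersect a bounded number of events, each of probability at least $1-2e^{-L}$.

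\step{Step 1: Counts.}
Apply Lemma~\ref{lem:counts} with $a_Q=1$, $a_Q=v_Q$ and $a_Q=\eta_Q^4$. By \eqref{eq:omega-upper} and \eqref{eq:omega-lower}, for small $c_0$,
\begin{equation}\label{eq:counts}
cN\le\sum w_Q\le CN,\qquad cV_\B-L\le\sum w_Qv_Q\le CV_\B+L,\qquad\sum w_Q\eta_Q^4\le CN\Delta .
\end{equation}
The number $N_s$ of sparse cells is then at most $C\min(h^{-d},N)$, so $\sqrt{LN_s}\le CN\Delta$. By \eqref{eq:chernoff}, the number of ignored observations satisfies $n_0\le2nh^4+L$.

\step{Step 2: Signal.}
Condition on the cell containing each observation. The observations remain independent, with the laws of Lemma~\ref{lem:cell}. Write $\mathbf g^\top S\mathbf g=A+W$, where $A\ge0$ comes from the crowded cells and $W$ from the sparse ones.

A crowded cell contains at least $n_Q/(2d+4)$ disjoint groups of $d+2$ observations. Its residual is at least the sum of the residuals of these groups, each of which is at most $d+2$. Its residual is also at most $\sum_i(g_i-\ell_Q(\B^\top X_i))^2$. Lemma~\ref{lem:cell}(i)--(ii) and \eqref{eq:chernoff} give
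\[
c\sum_{\text{crowded}}w_Qv_Q-CL\le A\le C\sum_{\text{crowded}}w_Q(v_Q+\eta_Q^4)+CL .
\]
Sparse cells make independent bounded contributions, and they have $2\le w_Q\le d+1$. Lemma~\ref{lem:cell}(iii), \eqref{eq:hoeffding} and \eqref{eq:counts} give
\[
c\sum_{\text{sparse}}w_Qv_Q-CN\Delta\le W\le C\sum_{\text{sparse}}w_Qv_Q+CN\Delta .
\]
In the same way, $\sum_{\text{sparse}}T_Q\ge N_s-C\sqrt{LN_s}$. Crowded cells have $T_Q\ge w_Q/(d+2)$. So $\tr S\ge c\sum w_Q-C\sqrt{LN}$, and $cN\le\tr S\le CN$ for small $c_0$.

\step{Step 3: Noise.}
Condition on all the covariates. We have $\|S\mathbf g\|^2\le A+CN_s$, so \eqref{eq:hoeffding} and \eqref{eq:budget} give
\[
2|\xi^\top S\mathbf g|\le C\sqrt{L(A+N_s)}\le A/2+CN\Delta .
\]
Let $\bar S=S-n^{-1}(\tr S)I_n$. Its trace is zero and the noise is homoskedastic, so $\xi^\top\bar S\xi$ is centered. Moreover $\|\bar S\|_\op\le C$, and
\[
\|\bar S\|_F^2=\min_{\lambda\in\R}\|S-\lambda I_n\|_F^2\le\min\bigl(\|S\|_F^2,\|S-I_n\|_F^2\bigr)\le C\min(N,\ h^{-d}+n_0).
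\]
Here we used that each cell contributes at most $Cw_Q$ to $\|S\|_F^2$ and at most $C$ to $\|S-I_n\|_F^2$. If $N=n^2h^d$, the first bound gives $\sqrt L\|\bar S\|_F\le C\sqrt{LN}\le CN\Delta$. If $N=n$, the second gives $\sqrt L\|\bar S\|_F\le C(\sqrt{Lh^{-d}}+L+n_0)\le CN\Delta$. By \eqref{eq:hw}, $|\xi^\top\bar S\xi|\le CN\Delta$.

\step{Step 4: Combination.}
We have the identity
\[
(\tr S)\Bigl(\widehat D(\B)-\frac{\|\xi\|^2}n\Bigr)=A+W+2\xi^\top S\mathbf g+\xi^\top\bar S\xi .
\]
By Steps 1--3, the right side lies between $cV_\B-CN\Delta$ and $CV_\B+CN\Delta$. Dividing by $\tr S\in[cN,CN]$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $L$ be as in the theorem, and let $\Delta$ be as in Lemma~\ref{lem:fixed}. The bracket in the theorem is of order $\sqrt\Delta$. Volume comparison gives $|\mathcal B|\le(3\sqrt d\,h^{-d-2})^{pd}$, so $\log|\mathcal B|\le C_1p\log(1/h)$ for some $C_1\ge1$. If $h>h_0$ or $C_1L>c_0N$, then $\Delta\ge c$, and the theorem follows from Proposition~\ref{prop:interp} and $v_\B\le1$.

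Otherwise, apply Lemma~\ref{lem:fixed} to every $\B\in\mathcal B$, with $C_1L$ in place of $L$. The total failure probability is at most $Ce^{-t}$. Choose $\B_0\in\mathcal B$ with $\|\B_0-\B_*\|_F\le h^{d+2}$. Since $\omega_Q\le nP_Q$ and $nh^d\le N$,
\[
V_{\B_0}\le n\,\E\bigl(f(\B_*^\top X)-f(\B_0^\top X)\bigr)^2\le Cnh^{2d+4}\le CNh^4 .
\]
The inequality $\widehat D(\Bh)\le\widehat D(\B_0)$ now gives $V_{\Bh}\le CN\Delta$. For any $\B$, Jensen's inequality and \eqref{eq:omega-lower} yield
\[
\E\sqrt{v_\B(\B^\top X)}\le\sum_QP_Q\sqrt{v_Q}+h^4\le C\sqrt{V_\B/N}+h^4 .
\]
At $\B=\Bh$ the right side is at most $C\sqrt\Delta$, and Proposition~\ref{prop:interp} concludes. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:minimax}}

Standard Gaussian designs and errors satisfy the assumptions when $\kappa\ge3$, so Theorem~\ref{thm:lower} gives the lower bound. For the upper bound, take $h=\sqrt\psi/2$. If $\psi<1$, then $\psi^2\ge H/n\ge p/n$, so $p\log(1/h)\le H$ and $L\le(1+t)H$. Also $H/(n^2h^d)\le C\psi^4$. Theorem~\ref{thm:upper} gives
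\[
E(\Bh,\M)\le C\sqrt{1+t}\;\psi\;m(\Bh,\B_*)
\]
with probability at least $1-Ce^{-t}$. If $\psi=1$, the same bound follows from Proposition~\ref{prop:interp}. We use $m\le\sqrt d$ for the first claim and \eqref{eq:gap} for the second, and integrate over $t$. \hfill$\square$

\section{Proof of Section~\ref{sec:example}: The Nearest-Neighbor Criterion}

We prove Theorem~\ref{thm:knn}. In this section $c$ and $C$ depend only on $d$. They do not depend on the scale $\tau\in(0,1/(8d)]$, which is fixed at the end. The sample size is taken large after $\tau$ is chosen.

\step{Step 1: The model.}
Write $x=(x',x_d,x_{d+1})$ with $x'\in\R^{d-1}$. Let the coordinates of $(x',x_d,x_{d+1}/\tau)$ be independent standard logistic variables. Their density lies between $e^{-|t|}/4$ and $e^{-|t|}$. Put $\alpha=k/n$ and
\[
I(\alpha)=\int_0^{\log(1/\alpha)}(\alpha e^t)^{4/d}e^{-t}\,dt .
\]
Then $I(\alpha)\to0$, and $I(\alpha)/\alpha^{4/d}$ is decreasing in $\alpha$. For $\alpha\le1/e$, integrating over the first and last unit intervals gives $I(\alpha)\ge c\max(\alpha^{4/d},\alpha)$.

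Fix a smooth function $q$ supported in the unit ball of $\R^{d-1}$. We require that $q(x')=c_q\|x'\|^2$ for $\|x'\|\le1/2$, with $c_q>0$, and that $q$, its gradient and its Hessian are bounded by $1/2$. Let
\[
\B_*=(e_1,\dots,e_d),\qquad g(x)=q(x')+\tfrac12h^2\cos(x_d/h),
\]
where $h\to0$ is chosen in Step~5. Assumption~\ref{ass:link} holds. By independence and symmetry, $\nabla q$ and $\partial_dg$ are orthogonal in $L^2$. Also $\E[\nabla q\nabla q^\top]\succeq cI_{d-1}$, and $\E(\partial_dg)^2\sim h^2/8$. Hence $\lambda_d(\M)\ge h^2/16$ for large $n$.

\step{Step 2: Uniform counts.}
Consider the subsets of $\R^p$ defined by Boolean combinations of at most four quadratic inequalities. They form a class whose VC dimension depends only on $d$. Let $\PP_n$ be the empirical law of the covariates. By the relative deviation inequalities of Vapnik and Chervonenkis \citep[Theorem~5.1]{bbl}, with probability tending to one,
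\begin{equation}\label{eq:vc}
\tfrac12\PP(A)-C\frac{\log n}n\le\PP_n(A)\le2\PP(A)+C\frac{\log n}n
\end{equation}
for all sets $A$ in this class. The additive terms are $o(\alpha)$. We work on this event.

\step{Step 3: Subspaces near the truth have a large criterion.}
Let $m(\B,\B_*)\le\tau$, and let $\nu$ be a unit normal to the span of $\B$. Then $\|(\nu_1,\dots,\nu_d)\|=m(\B,\B_*)\le\tau$. Call a point $x$ \emph{good} if
\[
\|x'\|\le\tfrac18,\qquad0\le x_d\le\log(1/\alpha),\qquad|x_{d+1}|\le\tau .
\]
Let $x$ be good, and let $y\perp\nu$ with $\|y\|\le1/8$, so that $|y_{d+1}|\le\tau$. At $\tilde x=x+y+w\nu$, the sum $\sum_{i\le d}|\tilde x_i|$ is within $C+\sqrt d\,\tau|w|$ of $x_d$. Also $|\tilde x_{d+1}|/\tau$ lies between $|w|/(2\tau)-2$ and $|w|/\tau+2$. Therefore
\begin{equation}\label{eq:dens}
\rho(\tilde x)\le C\tau^{-1}e^{-x_d-|w|/(4\tau)}\ \text{ for all }w,\qquad
\rho(\tilde x)\ge c\tau^{-1}e^{-x_d}\ \text{ for }|w|\le\tau .
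\end{equation}
Put $r=r(x)=c_3(\alpha e^{x_d})^{1/d}$, with $c_3\le1/8$ small. By \eqref{eq:dens}, the cylinder $\{\|y\|\le r\}$ has probability at most $Cc_3^d\alpha\le\alpha/4$. By \eqref{eq:vc}, it holds fewer than $k$ observations. All of them are thus among the $k$ nearest neighbors of $x$.

On the part of this cylinder where $|w|\le\tau$, we have $q=c_q\|\tilde x'\|^2$. Let $\ell$ be any affine function on $\R^p$. Along lines parallel to $P_\B e_1$, the function $q-\ell$ is quadratic in arc length, with leading coefficient at least $c_q/4$. So $|q-\ell|\le\gamma r^2$ on a set of length at most $C\sqrt\gamma\,r$ in each line. For a small constant $\gamma$, it follows that $|q-\ell|>\gamma r^2$ on at least half the volume of this part of the cylinder. By \eqref{eq:dens}, that set has probability at least $c\alpha$. By \eqref{eq:vc}, it contains at least $ck$ observations.

Since $(g-\ell)^2\ge\frac12(q-\ell)^2-h^4$, we conclude that
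\[
D_{n,k}(\B)\ge\frac cn\sum_{j=1}^nr(X_j)^4\,\mathbf 1\{X_j\text{ is good}\}-h^4 .
\]
The summands do not depend on $\B$. They are independent, lie in $[0,1]$, and have mean at least $cI(\alpha)$. As $nI(\alpha)\ge ck\to\infty$, Chebyshev's inequality gives a constant $c_4=c_4(d)$ such that, with probability tending to one,
\begin{equation}\label{eq:near}
D_{n,k}(\B)\ge c_4I(\alpha)-h^4\qquad\text{whenever }m(\B,\B_*)\le\tau .
\end{equation}

\step{Step 4: A wrong subspace has a small criterion.}
Let $\B'=(e_1,\dots,e_{d-1},e_{d+1})$. Consider an anchor $x$, and let $R$ be the radius of its projected neighborhood. We fit $q$ on this neighborhood by its tangent plane at $x$ or by zero. The smaller of the two mean squared residuals is at most $R_1^4$, where $R_1=\min(1,R)$. It vanishes if $\|x'\|>1+R$.

Suppose that $\|x'\|\le1+R$. The open ball of radius $R$ around $(x',x_{d+1})$ then contains the open ball of radius $R_1$ around some $(y',x_{d+1})$ with $\|y'\|\le2$. Indeed, we may take $y'=x'$ if $\|x'\|\le2$, and $y'=2x'/\|x'\|$ otherwise. The smaller ball holds at most $k$ projected observations, so its probability is at most $3\alpha$ by \eqref{eq:vc}. It contains a cube of half-side $R_1/\sqrt d$. With $\lambda=R_1/\tau$ and $t=|x_{d+1}|/\tau$, this gives
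\[
c\,(\tau\lambda)^{d-1}\int_{|t'-t|<\lambda/\sqrt d}e^{-|t'|}\,dt'\le3\alpha .
\]
Put $\beta=C_3\tau^{1-d}\alpha$ for a large constant $C_3$, so that $\alpha\le\beta\le1/e$ for large $n$. If $\lambda\le1$, the last display gives $\lambda^d\le\beta e^t$. If $\lambda>1$, it gives $\exp(-(t-\lambda/\sqrt d)_+)\le\beta$, and hence $\lambda\le\sqrt d\log(\beta e^t)$. In all cases $\lambda\le\bar\lambda(t)$, where
\[
\bar\lambda(t)=\begin{cases}(\beta e^t)^{1/d}&\text{if }t\le\log(1/\beta),\\[2pt]1+\sqrt d\log(\beta e^t)&\text{otherwise.}\end{cases}
\]
For a random anchor, $t$ has density at most $2e^{-t}$. Therefore
\[
\tau^4\,\E\bar\lambda(t)^4\le C\tau^4\bigl(I(\beta)+\beta\bigr)\le C\tau^4I(\beta)\le C\tau^4(\beta/\alpha)^{4/d}I(\alpha)\le C\tau^{4/d}I(\alpha).
\]
Apply Markov's inequality to the average of $\bar\lambda(t)^4$ over the anchors, and use $(g-\ell)^2\le2(q-\ell)^2+h^4$. With probability at least $3/4-o(1)$,
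\begin{equation}\label{eq:far}
D_{n,k}(\B')\le C_4\tau^{4/d}I(\alpha)+h^4 .
\end{equation}

\step{Step 5: Conclusion.}
Choose $\tau=\tau(d)$ with $C_4\tau^{4/d}\le c_4/4$, and set $h^4=c_4I(\alpha)/4$. For large $n$, \eqref{eq:near} and \eqref{eq:far} hold together with probability at least $1/2$. On this event, any $\B$ with $D_{n,k}(\B)\le\frac43\inf D_{n,k}$ satisfies
\[
D_{n,k}(\B)\le\tfrac43D_{n,k}(\B')\le\tfrac23c_4I(\alpha)<c_4I(\alpha)-h^4 .
\]
By \eqref{eq:near}, $m(\B,\B_*)>\tau$. Finally, \eqref{eq:gap} gives
\[
E(\B,\M)\ge\frac{\tau^2h^2}{16}\ge c\,\tau^2\sqrt{I(\alpha)}\ge c\,\tau^2\alpha^{2/\max(d,4)} .
\]
Since $\tau$ depends only on $d$, this proves the theorem. \hfill$\square$

\end{document}
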